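# Gaussian K-Identification in MIMO Channels: Joint versus Union Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver holding a list of $K$ identities must decide whether the transmitted one is listed. We ask whether it loses anything by testing each entry separately and accepting when some test fires, that is, by *union decoding*. We consider deterministic, peak-limited encoding over real Gaussian MIMO channels with $N_T$ transmit antennas. The channel matrix is drawn once per block of length $n$, neither terminal knows it, and errors are averaged over it. For every law of the matrix, every $K=2^{o(n)}$ and sufficiently small fixed errors, the largest codebook size satisfies
$$\log M=(d+o(1))\,\frac n2\log\frac{n}{\ln(K+1)},$$
where $d$ is the least dimension of a subspace that contains the row space with positive probability. When the matrix has rank $r$ and its row space has a density, as in Rayleigh fading, we also determine the optimum for union decoders. For $K=n^\kappa$, the two capacities on the $n\log n$ scale are then $N_T/2$ and $\max\{r/2,\ N_T/2-\kappa/r\}$.

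## I. Introduction

In identification [1], the receiver checks a hypothesis about the message and does not reconstruct it. On Gaussian channels, deterministic encoders support $2^{(n\log n)R}$ messages [2]. For the scalar channel, the bound $R\le1/2$ of [3] was recently attained by Colomer, Deppe, Boche and Winter [5], who refined the layered codes and projection tests of [4].

Salariseddigh and Deppe [6] studied a fixed, known MIMO matrix of rank $r$ and placed its identification capacity between $r/4$ and $r/2$. The rank therefore appears to play the same role as in transmission.

A receiver often watches several identities at once. This is Ahlswede's $K$-identification [7]. The closest work on fading channels is [8], which gives non-matching bounds for one antenna and sublinear $K$. Its decoder is the union of $K$ single-message decoding sets. We ask: *is such a decoder optimal on a MIMO channel, and is the rank still the limit?* To our knowledge, this has not been considered. When the row space of the matrix is a continuously distributed proper subspace, and errors are averaged over the fading as in [3, Def. 5], both answers are negative. Polynomially many targets force every union decoder down to the rank. A decoder that treats the list jointly retains all $N_T$ dimensions for every subexponential list size.

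The mechanism is visible with two transmit antennas and one receive antenna. In a good code, two codewords are confusable only on a short arc of channel directions. Above rate $1/2$, however, a typical codeword has a confusable partner in almost every direction. A list of about $\sqrt n$ partners covers the circle, so a union decoder raises a false alarm. A joint decoder can switch off each partner on its own short arc, at little cost to that partner. The difficulty is to do this simultaneously for all the superexponentially many unlisted codewords. We show that a random code permits it, by a peeling argument.

### A. Related Works in Shannon Problem

For transmission, the rank bounds the multiplexing gain [9], [10], while the fading-averaged error between two codewords is governed by a determinant [11]. Our code for union decoding adapts classical ways of making that determinant large. These are diagonal layering [12], approximately universal codes [13], and the Taylor-coefficient codes of [14], [15].

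Our converse uses the random approximation of output distributions of Han and Verdú [16]. The joint decoder borrows the degeneracy ordering of a sparse graph [17], and a sampling argument familiar from locally decodable codes [18]. The correlation tests follow the idea of [4], [5].

### B. Notations

We write $[\![M]\!]=\{1,\dots,M\}$ and $T=N_T$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The row space of $\mathbf H$ is $\operatorname{row}(\mathbf H)$, and $\mathbf P_V$ is the orthogonal projection onto $V$. Total variation distance is $d_{\rm TV}$, and $\log$ has base 2.

Positive constants $c,C$ may change between lines. They may depend on the channel, the error tolerances and a fixed parameter $\epsilon$, but not on $n$, $K$ or the messages. We use the fact that a ball of radius $u\sqrt N$ in $\mathbb R^N$ has volume at most $(2\pi e u^2)^{N/2}$.

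## II. System Model

### A. MIMO Gaussian Communication Model

The channel $\mathcal G_\mu$ is
$$\mathbf Y=\mathbf H\mathbf X+\mathbf Z,\qquad \mathbf X\in[-A,A]^{T\times n},\quad A=\sqrt{P_{\max}}.$$
The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$. The matrix $\mathbf H\in\mathbb R^{N_R\times T}$ has an arbitrary Borel law $\mu$ and is independent of the noise and the message. The terminals know $\mu$ but not $\mathbf H$. The parameters $\mu,T,N_R,A,\sigma$ do not vary with $n$.

### B. Span of the Channel Law

Define the *span number* of $\mu$ and an associated mass by
$$d=\min\{\dim V:\Pr(\operatorname{row}(\mathbf H)\subseteq V)>0\},\qquad p_\mu=\sup_{\dim V=d}\Pr(\operatorname{row}(\mathbf H)\subseteq V),$$
where $V$ ranges over subspaces of $\mathbb R^T$. Note that $p_\mu>0$. A deterministic matrix of rank $r$ has $d=r$ and $p_\mu=1$.

We call $\mu$ *diffuse of rank* $r\ge1$ if $\mathbf H$ has rank $r$ almost surely and $\operatorname{row}(\mathbf H)$ has a density with respect to the uniform law on $r$-dimensional subspaces. Then $d=T$ and $p_\mu=1$. Every law with a Lebesgue density, including Rayleigh and Rician fading, is diffuse of rank $\min\{N_R,T\}$. A fixed rank-$r$ matrix multiplied on the right by a uniform orthogonal matrix is diffuse of rank $r$.

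## III. Coding Scheme and Preliminaries

**Definition 1 (K-Identification Code).** An $(n,M,K,e_1,e_2)$-code consists of codewords $\mathbf c_1,\dots,\mathbf c_M\in[-A,A]^{T\times n}$ and a decoding set $\mathbb D_{\mathbb K}$ for each nonempty target set $\mathbb K\subseteq[\![M]\!]$ with $|\mathbb K|\le K$, such that
$$\Pr(\mathbf Y\notin\mathbb D_{\mathbb K}\mid \mathbf c_i)\le e_1\ \ (i\in\mathbb K),\qquad \Pr(\mathbf Y\in\mathbb D_{\mathbb K}\mid \mathbf c_i)\le e_2\ \ (i\notin\mathbb K).$$
Probabilities are over $\mathbf H$ and $\mathbf Z$. The decoder is a *union decoder* if $\mathbb D_{\mathbb K}=\bigcup_{j\in\mathbb K}\mathbb D_{\{j\}}$. We denote the largest $M$ by $M_n^*$, and the largest $M$ with a union decoder by $M_n^\cup$.

**Definition 2 (K-Identification Capacity).** Given $K=K_n$, the capacity $\mathbb C_K(\mathcal G_\mu)$ is the infimum over $e_1,e_2>0$ of $\liminf_n \log M_n^*/(n\log n)$. The capacity $\mathbb C_K^\cup(\mathcal G_\mu)$ is defined in the same way from $M_n^\cup$.

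Throughout, $\log K=o(n)$, and we set
$$\rho=\sqrt{\frac{n}{\ln(K+1)}}\to\infty,\qquad \tau=\frac{\sqrt n}{\rho}\ln\rho .$$

### A. Encoding

Fix a small $\epsilon>0$. In both of our constructions, every codeword begins with $T$ pilot slots of length $\ell_0=\lfloor\epsilon n/T\rfloor$. In slot $m$, antenna $m$ sends $A$ and the others are silent. The remaining $N=n-T\ell_0\ge(1-\epsilon)n$ columns carry data.

### B. Decoding

Let $\mathbf p_m\in\mathbb R^n$ be the normalized indicator of pilot slot $m$. The receiver computes
$$\hat{\mathbf H}=\frac{\mathbf Y[\mathbf p_1\cdots\mathbf p_T]}{A\sqrt{\ell_0}}=\mathbf H+\frac{\mathbf Z[\mathbf p_1\cdots\mathbf p_T]}{A\sqrt{\ell_0}}.\tag{1}$$
The law $\nu$ of $\hat{\mathbf H}$ does not depend on the message.

Each message $j$ will have a set $\mathbb W_j\subset\mathbb R^n$ of at most $C$ *probes*, each of norm at most one. We say that $j$ *fires* if $\|(\mathbf Y-\hat{\mathbf H}\mathbf c_j)\mathbf w\|\le\tau$ for all $\mathbf w\in\mathbb W_j$.

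**Lemma 1 (Correlation Tests).** Let $i$ be sent and $|\mathbb K|\le K$. With probability $1-o(1)$, uniformly in $i$ and $\mathbb K$, the following hold:

- $\|\hat{\mathbf H}-\mathbf H\|\le\tau/\sqrt n$.
- If $i\in\mathbb K$, then $i$ fires.
- If $j\in\mathbb K$ fires, then $\|\hat{\mathbf H}(\mathbf c_i-\mathbf c_j)\mathbf w\|\le2\tau$ for all $\mathbf w\in\mathbb W_j$.

*Proof.* See Appendix A. ∎

## IV. Main Results

### A. Main Results

**Theorem 1.** Let $\mu$ be any law with span number $d$, and let $\log K=o(n)$. For fixed $e_1,e_2>0$ with $e_1+e_2<p_\mu$,
$$\log M_n^*=(d+o(1))\,n\log\rho .$$

**Theorem 2.** Let $\mu$ be diffuse of rank $r$, and let $\log K=o(n)$. For fixed $e_1,e_2>0$ with $e_1+e_2<1$,
$$\log M_n^\cup=n\log\Lambda+o(n\log\rho),\qquad \Lambda=\max\{\rho^r,\ \rho^{N_T}K^{-1/r}\}.$$

Both upper bounds remain valid if the receiver is told $\mathbf H$.

*Proof.* Subsection B proves the two converses. Subsections C and D prove achievability for Theorems 1 and 2, respectively. ∎

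**Corollary 1 (Diffuse Fading).** If $\mu$ is diffuse of rank $r$, the capacities are as follows.

| List size | $\mathbb C_K$ | $\mathbb C_K^\cup$ |
|---|---|---|
| $K=\lceil n^\kappa\rceil$, $\kappa\ge0$ | $N_T/2$ | $\max\{r/2,\ N_T/2-\kappa/r\}$ |
| $K=\lceil2^{n^\alpha}\rceil$, $0<\alpha<1$ | $(1-\alpha)N_T/2$ | $(1-\alpha)r/2$ |

*Proof.* In the two rows, $\log\rho/\log n$ tends to $1/2$ and $(1-\alpha)/2$, respectively. ∎

Union decoding thus loses a factor $N_T/r$ in capacity once $\kappa\ge r(N_T-r)/2$. The same loss affects every *monotone* decoder, meaning one with $\mathbb D_{\mathbb K}\subseteq\mathbb D_{\mathbb K'}$ whenever $\mathbb K\subseteq\mathbb K'$. Indeed, its singleton sets define a union decoder within the same error tolerances. So above $\mathbb C_K^\cup$, adding an identity to the list must sometimes make the receiver reject an output that it previously accepted.

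For a deterministic matrix and $K=1$, Theorem 1 gives capacity $r/2$. The upper bound of [6] is therefore tight, as the scalar result [5] suggests.

### B. Converse Proof via Mixtures of Output Distributions

Here the decoding sets may depend on $\mathbf H$. Let $P_i^{\mathbf H}$ be the output law given $\mathbf c_i$ and $\mathbf H$.

**Lemma 2 (Cells).** Let $\dim V=v$, $R>0$ and $1\le\lambda\le\infty$. The cube $[-A,A]^{T\times n}$ has a partition into at most
$$Q=\Big(1+\frac{2AT\sqrt n}{R}\Big)^{vn}\Big(1+\frac{2AT\sqrt n}{\lambda R}\Big)^{(T-v)n}$$
cells, such that any difference $\boldsymbol\Delta$ within a cell satisfies $\|\mathbf P_V\boldsymbol\Delta\|_F\le R$ and $\|\mathbf P_{V^\perp}\boldsymbol\Delta\|_F\le\lambda R$.

**Lemma 3 (Sampling a Mixture).** Let $0<\gamma<1$ and $k\ge1$. Consider finitely many Gaussian laws $P_j$ with covariance $\sigma^2\mathbf I$, whose means are pairwise within $\sigma\sqrt{\gamma\ln(k+1)}$. Let $\bar P$ be their uniform mixture. If $j_1,\dots,j_k$ are i.i.d. uniform, then
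$$\mathbb E\,d_{\rm TV}\Big(\frac1k\sum_{s}P_{j_s},\bar P\Big)\le\sqrt\gamma .$$

*Proofs.* See Appendix B. ∎

**Arbitrary decoders.** Choose $V$ of dimension $d$, a large $\Gamma$ and a small $\gamma$ so that
$$\mathbb H=\{\operatorname{row}(\mathbf H)\subseteq V,\ \|\mathbf H\|\le\Gamma\}\quad\text{satisfies}\quad \mu(\mathbb H)(1-\sqrt\gamma)>e_1+e_2 .$$
Partition the messages by Lemma 2, with $\lambda=\infty$ and $R=\sigma\sqrt{\gamma\ln(K+1)}/\Gamma$. This gives $Q\le(C\rho)^{dn}$.

Draw $i$ uniformly from $[\![M]\!]$. Then draw $j_1,\dots,j_K$ independently and uniformly from its cell, and let $\mathbb K$ be the set of these draws. Since $\Pr(j_s=i)\le Q/M$, we have $\Pr(i\in\mathbb K)\le KQ/M$.

Given the cell, $i$ is uniform in it and independent of the draws. For $\mathbf H\in\mathbb H$, Lemma 3 therefore gives
$$\mathbb E\Big[P_i^{\mathbf H}(\mathbb D_{\mathbb K})+\frac1K\sum_sP_{j_s}^{\mathbf H}(\mathbb D_{\mathbb K}^c)\Big]\ge1-\sqrt\gamma .$$
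Averaging over $\mathbf H$ yields $e_2+KQ/M+e_1\ge\mu(\mathbb H)(1-\sqrt\gamma)$. Hence $M\le CKQ$, and $\log M\le dn\log\rho+O(n)$. This is the converse of Theorem 1.

**Union decoders.** If $r=T$, the preceding bound suffices. Let $r<T$, and put
$$\lambda=\min\{\rho,\ K^{(1-\epsilon)/(r(T-r))}\},\qquad k=\lfloor K^\epsilon\rfloor .$$
Then $\ln(k+1)\ge(\epsilon/2)\ln(K+1)$.

We use the standard covering bound for the Grassmannian [19]. For every $\lambda\ge1$, there is a family $\mathbb V$ of at most $\lambda^{r(T-r)}$ subspaces of dimension $r$, such that every $r$-dimensional $U$ has some $V\in\mathbb V$ with $\|\mathbf P_U-\mathbf P_V\|\le C_0/\lambda$. Here $C_0$ depends only on $T$.

Choose $\Gamma,\gamma$ with $\Pr(\|\mathbf H\|>\Gamma)+\sqrt\gamma<1-e_1-e_2$. For each $V\in\mathbb V$, apply Lemma 2 with this $\lambda$ and
$$R=\frac{\sigma\sqrt{\gamma\ln(k+1)}}{\Gamma(1+C_0)} .$$
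Since $\lambda\le\rho$ and $\lambda^{T-r}\ge(\rho^T/\Lambda)^{1-\epsilon}$, we obtain
$$Q\le(C\rho^T\lambda^{-(T-r)})^n\le(C\Lambda\rho^{\epsilon T})^n .$$

Draw $i$ uniformly. For each $V$, draw $j_{V,1},\dots,j_{V,k}$ independently and uniformly from the $V$-cell of $i$. These draws form a set $\mathbb K$ of size at most $K$, and again $\Pr(i\in\mathbb K)\le KQ/M$.

Fix $\mathbf H$ of rank $r$ with $\|\mathbf H\|\le\Gamma$, and take $V\in\mathbb V$ approximating its row space. Differences within a $V$-cell obey $\|\mathbf H\boldsymbol\Delta\|_F\le\Gamma(1+C_0)R$. Therefore
$$\mathbb E\,P_i^{\mathbf H}(\mathbb D_{\mathbb K})\overset{(a)}{\ge}\mathbb E\,P_i^{\mathbf H}\Big(\bigcup_s\mathbb D_{\{j_{V,s}\}}\Big)\overset{(b)}{\ge}\mathbb E\,\frac1k\sum_sP^{\mathbf H}_{j_{V,s}}(\mathbb D_{\{j_{V,s}\}})-\sqrt\gamma\overset{(c)}{=}\frac1M\sum_jP_j^{\mathbf H}(\mathbb D_{\{j\}})-\sqrt\gamma,$$
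where

- $(a)$ uses the union structure;
- $(b)$ is Lemma 3, applied conditionally on the $V$-cell of $i$;
- $(c)$ holds because each $j_{V,s}$ is uniform on $[\![M]\!]$.

The last expression does not involve $V$. Averaging over $\mathbf H$ gives
$$e_2+KQ/M\ge1-e_1-\Pr(\|\mathbf H\|>\Gamma)-\sqrt\gamma .$$
Thus $M\le CKQ$. Since $\epsilon$ is arbitrary, the converse of Theorem 2 follows. ∎

### C. Achievable Coding Scheme with a Joint Decoder

The case $d=0$ is trivial, so let $d\ge1$. Given a resolution $\xi>0$, define the *confusion set* of $\mathbf a,\mathbf b\in[-1,1]^{T\times N}$ as
$$\mathbb S(\mathbf a,\mathbf b)=\{\mathbf G\in\mathbb R^{N_R\times T}:\|\mathbf G(\mathbf a-\mathbf b)\|_F\le\xi\sqrt N\}.$$
The following lemma is the main step. It charges each relevant confusion set to one of its two symbols, so that no symbol is charged much probability.

**Lemma 4 (Sharing the Confusion Sets).** Fix $\epsilon,\eta\in(0,1)$, and let $\xi=\xi_n\to0$. For large $n$, there is an alphabet $\mathbb A\subset[-1,1]^{T\times N}$ with $|\mathbb A|\ge\frac12\xi^{-(d-\epsilon)N}$ and the following property. For every $\mathbb L\subseteq\mathbb A$ with $|\mathbb L|\le K$, there are Borel sets $(\mathbb B_{\mathbf b})_{\mathbf b\in\mathbb A}$ with $\nu(\mathbb B_{\mathbf b})<\eta$ and
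$$\mathbb S(\mathbf a,\mathbf b)\subseteq\mathbb B_{\mathbf a}\cup\mathbb B_{\mathbf b}\qquad\text{for all }\mathbf a\in\mathbb L,\ \mathbf b\in\mathbb A\setminus\{\mathbf a\}.\tag{2}$$

*Proof.* See Appendix C. ∎

**Codebook.** Set $J=\lceil3/\epsilon\rceil$ and $\eta=\min\{e_1,e_2\}/(J+2)$. Choose $\Gamma$ with $\Pr(\|\hat{\mathbf H}\|>\Gamma)\le\eta$ for all large $n$. Apply Lemma 4 with
$$\delta=\rho^{-1/(J+3)},\qquad \xi=(1+4\Gamma\sqrt T)\delta .$$
For $(\mathbf a_0,\dots,\mathbf a_{J-1})\in\mathbb A^J$, define *tails* by $\mathbf x_J=\mathbf 0$ and $\mathbf x_h=\mathbf a_h+\delta\mathbf x_{h+1}$. For large $n$ we have $\delta\le1/2$, so all entries lie in $[-2,2]$.

The data part of the codeword is $(A/2)\mathbf x_0$. Its probes are the rows of the matrices $\mathbf x_h/(2\sqrt N)$, $h<J$, placed on the data columns. Classify the tuples by the integer parts of all entries of the Gram matrices $\mathbf x_h\mathbf x_h^{\mathsf T}$. The messages are the tuples in a largest class.

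**Decoder.** Given $\mathbb K$, let $\mathbb L_h$ be the set of level-$h$ symbols of its members. Let $\mathbb B^h_{\mathbf b}$ be the sets that Lemma 4 provides for $\mathbb L_h$. For every message $i$, listed or not, with symbols $\mathbf a_{i,h}$, put
$$\mathbb O_i=\{\mathbf G:\|\mathbf G\|>\Gamma\}\cup\bigcup_{h<J}\mathbb B^h_{\mathbf a_{i,h}},\qquad\text{so that}\quad\nu(\mathbb O_i)\le(J+1)\eta .$$
The receiver accepts if some $j\in\mathbb K$ fires and has $\hat{\mathbf H}\notin\mathbb O_j$. The set $\mathbb O_j$ on which $j$ is switched off depends on the entire list.

**Rate Analysis.** There are at most $(8n+1)^{JT^2}$ classes. Hence
$$\log M\ge\frac{J}{J+3}(d-\epsilon)(1-\epsilon)\,n\log\rho-O(n).\tag{3}$$

**Type I Error.** If $i\in\mathbb K$, Lemma 1 bounds the error by $\nu(\mathbb O_i)+o(1)$, which is at most $e_1$ for large $n$.

**Type II Error.** Let $i\notin\mathbb K$, and assume the event of Lemma 1. Suppose that $j\in\mathbb K$ fires and $\hat{\mathbf H}\notin\mathbb O_j$. We show that $\hat{\mathbf H}\in\mathbb O_i$.

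Let $h$ be the first level where $i$ and $j$ differ. Let $\mathbf x'$ and $\mathbf x$ be their respective tails at that level. The data part of $\mathbf c_i-\mathbf c_j$ is $(A/2)\delta^h(\mathbf x'-\mathbf x)$, so Lemma 1 gives
$$\|\hat{\mathbf H}(\mathbf x'-\mathbf x)\mathbf x^{\mathsf T}\|_F\le C\tau\sqrt n\,\delta^{-J}=Cn\delta^3\ln\rho.\tag{4}$$
Consequently, for large $n$,
$$\begin{aligned}\|\hat{\mathbf H}(\mathbf x'-\mathbf x)\|_F^2&=\operatorname{tr}\big(\hat{\mathbf H}(\mathbf x'\mathbf x'^{\mathsf T}-\mathbf x\mathbf x^{\mathsf T})\hat{\mathbf H}^{\mathsf T}\big)-2\operatorname{tr}\big(\hat{\mathbf H}(\mathbf x'-\mathbf x)\mathbf x^{\mathsf T}\hat{\mathbf H}^{\mathsf T}\big)\\&\overset{(a)}{\le}C+Cn\delta^3\ln\rho\overset{(b)}{\le}\delta^2N,\end{aligned}$$
where

- $(a)$ uses $\|\hat{\mathbf H}\|\le\Gamma$, the bound (4), and the agreement of the Gram entries to within one;
- $(b)$ uses $n\delta^2\to\infty$ and $\delta\ln\rho\to0$.

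The tails at level $h+1$ differ by at most $4\sqrt{TN}$ in Frobenius norm. Therefore
$$\|\hat{\mathbf H}(\mathbf a_{i,h}-\mathbf a_{j,h})\|_F\le\delta\sqrt N+4\Gamma\delta\sqrt{TN}=\xi\sqrt N .$$
By (2), $\hat{\mathbf H}\in\mathbb O_i\cup\mathbb O_j$, and thus $\hat{\mathbf H}\in\mathbb O_i$.

This conclusion is the same whichever $j$ fired, so no factor $K$ appears. The error is at most $\nu(\mathbb O_i)+o(1)\le e_2$. Letting $\epsilon\downarrow0$ in (3) completes the proof of Theorem 1. ∎

### D. Achievable Coding Scheme with a Union Decoder

**Codebook.** Let $\epsilon\le1/(2T+2)$, and now set
$$\delta=\rho^{-\epsilon},\quad G=\Big\lfloor\frac{\log\Lambda}{\log(1/\delta)}\Big\rfloor-2T-1,\quad L=\lceil T/\epsilon\rceil,\quad \ell=\Big\lfloor\frac N{L+T-1}\Big\rfloor .$$
Since $\rho\le\Lambda\le\rho^T$, we have $1\le G\le T/\epsilon$. Form $L+T-1$ data slots of length $\ell$.

A maximal $8\delta\sqrt\ell$-separated subset of $[-1,1]^\ell$ has at least $(c/\delta)^\ell$ points, by the volume bound. Keep at least half of them so that their number $q$ is a power of two, and label them by $\mathbb F_q$. Fix distinct $\omega_1,\dots,\omega_T\in\mathbb F_q$.

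A message is a tuple $(f_1,\dots,f_L)$ of polynomials over $\mathbb F_q$ of degree less than $G$. For each $m\in[\![T]\!]$, expand
$$f_l(z)=\sum_{h<G}a_{l,m,h}(z-\omega_m)^h .$$
Let $\mathbf a_{l,m,h}\in[-1,1]^\ell$ be the point labelled $a_{l,m,h}$. Define tails by $\mathbf x_{l,m,G}=\mathbf 0$ and $\mathbf x_{l,m,h}=\mathbf a_{l,m,h}+\delta\mathbf x_{l,m,h+1}$.

Antenna $m$ sends $(A/2)\mathbf x_{l,m,0}$ in data slot $l+m-1$, and all other data entries are zero. The probes are the vectors $\mathbf x_{l,m,h}/(2\sqrt\ell)$, each placed in its slot $l+m-1$. Keep a largest class of messages on which all the integer parts $\lfloor\|\mathbf x_{l,m,h}\|^2\rfloor$ agree. The receiver accepts if some listed message fires.

**Lemma 5 (Determinant Seen by the Probes).** For large $n$ and $i\ne j$, there are $\mathbf w_1,\dots,\mathbf w_T\in\mathbb W_j$ such that $\mathbf B_{ij}=(\mathbf c_j-\mathbf c_i)[\mathbf w_1\cdots\mathbf w_T]$ satisfies
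$$\|\mathbf B_{ij}\|\le C\sqrt n,\qquad|\det\mathbf B_{ij}|\ge c\,n^{T/2}\rho^\epsilon/\Lambda .$$

*Proof.* See Appendix D. ∎

**Rate Analysis.** There are at most $(4n+1)^{LTG}$ classes, and $L\ell\ge(1-\epsilon)^2n-L$. Hence
$$\log M\ge LG\log q-O(\log n)\ge(1-\epsilon)^2n\big(\log\Lambda-(2T+2)\epsilon\log\rho\big)-O(n).\tag{5}$$

**Type I Error.** This is $o(1)$ by Lemma 1.

**Type II Error.** Let $\varphi$ be the density of $U=\operatorname{row}(\mathbf H)$, and let $\sigma_r(\mathbf H)$ be the $r$-th singular value. Choose $\Gamma$ so that
$$\mathbb H=\{\sigma_r(\mathbf H)\ge1/\Gamma,\ \varphi(U)\le\Gamma\}$$
has probability at least $1-e_2/2$. On the event of Lemma 1, a firing $j\in\mathbb K$ gives $\|\mathbf H\mathbf B_{ij}\|\le C\tau$. On $\mathbb H$, this implies
$$\|\mathbf P_U\mathbf B_{ij}\|\le u,\qquad u=C\tau.\tag{6}$$

*Case $\Lambda=\rho^r$.* Hadamard's inequality in a basis adapted to $U$ turns (6) into
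$$|\det\mathbf B_{ij}|\le u^r\|\mathbf B_{ij}\|^{T-r}\le Cn^{T/2}(\ln\rho)^r/\rho^r .$$
This contradicts Lemma 5 for large $n$, so (6) never holds.

*Case $\Lambda=\rho^TK^{-1/r}$.* Let $\mathbf N$ be an $r\times T$ standard Gaussian matrix. Its row space $U_0$ is uniform and independent of $\|\mathbf N\|$. The density of $\mathbf N\mathbf B_{ij}$ is at most $|\det\mathbf B_{ij}|^{-r}$. Hence
$$\Pr(\|\mathbf N\|\le1)\Pr(\|\mathbf P_{U_0}\mathbf B_{ij}\|\le u)\le\Pr(\|\mathbf N\mathbf B_{ij}\|\le u)\le(2u)^{rT}|\det\mathbf B_{ij}|^{-r}.$$
Since $\varphi(U)\le\Gamma$ on $\mathbb H$, Lemma 5 shows that $\mathbb H$ and (6) occur together with probability at most $C(\ln\rho)^{rT}\rho^{-\epsilon r}/K$. The sum over $j\in\mathbb K$ is $o(1)$.

In both cases the error is at most $e_2/2+o(1)$. Letting $\epsilon\downarrow0$ in (5) completes the proof of Theorem 2. ∎

## V. Conclusions and Perspectives

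For small fading-averaged errors and subexponential lists, we determined the leading term of deterministic $K$-identification over every quasi-static real Gaussian MIMO channel. Its coefficient is the span number of the channel law. For diffuse fading we also determined the optimum of union decoding, whose coefficient falls from $N_T$ to the rank as the list grows. On these channels, the rank limit for long lists comes from testing identities one at a time, and joint decoding removes it.

### A. Open Problems

1. The joint decoder uses a random alphabet and inspects all of it for each list. We do not know an efficient version.
2. We have not determined the best decay of the errors for joint decoding at a given rate and list size.
3. When $p_\mu<1$, the range $p_\mu\le e_1+e_2<1$ is not covered by our converse.

## Appendix A: Proof of Lemma 1; Correlation Tests

Let $z$ be the maximum of $\|\mathbf Z\mathbf w\|$ over the pilot vectors and all probes of members of $\mathbb K$. By (1), $\|\hat{\mathbf H}-\mathbf H\|\le Cz/\sqrt n$. Also $\|\mathbf c_i\mathbf w\|\le A\sqrt{Tn}$, so each of these probes satisfies
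$$\|(\mathbf Y-\hat{\mathbf H}\mathbf c_i)\mathbf w\|=\|(\mathbf H-\hat{\mathbf H})\mathbf c_i\mathbf w+\mathbf Z\mathbf w\|\le Cz .$$
If $Cz\le\tau$, the first two claims follow directly, and the third follows from the triangle inequality. The maximum involves at most $CK$ vectors of norm at most one. Hence the Gaussian tail bound gives
$$\Pr(Cz>\tau)\le CKe^{-c\tau^2}=CK(K+1)^{-c\ln^2\rho}\to0 .\qquad∎$$

## Appendix B: Proofs of Lemmas 2 and 3; Cells and Mixtures

For Lemma 2, express each column in an orthonormal basis adapted to $V$. Every coordinate lies in $[-A\sqrt T,A\sqrt T]$. Quantize the $vn$ coordinates along $V$ with step $R/\sqrt{Tn}$, and the others with step $\lambda R/\sqrt{Tn}$. This gives the stated count and diameters.

For Lemma 3, fix one of the laws, $P_0$, and let $g_j=dP_j/dP_0$ and $\bar g=d\bar P/dP_0$. If the means of $P_j$ and $P_0$ are at distance $\Delta$, then
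$$\int(g_j-1)^2dP_0=e^{\Delta^2/\sigma^2}-1\le(k+1)^\gamma-1\le\gamma k .$$
By the Cauchy–Schwarz inequality and independence,
$$\Big(\mathbb E\int\Big|\frac1k\sum_sg_{j_s}-\bar g\Big|dP_0\Big)^2\le\frac1k\int\operatorname{Var}(g_{j_1})\,dP_0\le\frac1k\,\mathbb E\int(g_{j_1}-1)^2dP_0\le\gamma .\qquad∎$$

## Appendix C: Proof of Lemma 4; Sharing the Confusion Sets

Put $\beta=\epsilon/(8d)$. Choose an integer $t\ge1$ with $(1-\beta^d)^t\le\beta$, and put $\eta_0=\eta/(dt)$.

**Step 1: The estimated rows avoid small subspaces.** We claim that there is $\theta\in(0,1)$ such that, for large $n$ and every $V$ with $\dim V<d$,
$$\Pr\big(\hat{\mathbf H}\text{ has no row }\mathbf v\text{ with }\|\mathbf v\|\le1/\theta\text{ and }\operatorname{dist}(\mathbf v,V)\ge\theta\big)<\eta_0.\tag{7}$$
Otherwise (7) fails along sequences $\theta_k\to0$, $n_k\to\infty$ and $V_k$. By compactness, we may assume $\mathbf P_{V_k}\to\mathbf P_V$ with $\dim V<d$.

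By (1), all the estimates can be realized as $\mathbf H+\mathbf N/(A\sqrt{\ell_0})$ with one Gaussian matrix $\mathbf N$, so they converge to $\mathbf H$. By the reverse Fatou lemma, the events in (7) occur infinitely often with probability at least $\eta_0$. When they do, every row of $\mathbf H$ lies in $V$. This contradicts the definition of $d$.

Call row vectors $(\mathbf v_1,\dots,\mathbf v_d)$ in $\mathbb R^T$ a *frame* if each has norm at most $1/\theta$ and distance at least $\theta$ from the span of its predecessors. A finite set $\mathbb Q\not\ni\mathbf a$ *pins* $\mathbf a$ if there are a frame and $\mathbf b_1,\dots,\mathbf b_d\in\mathbb Q$, possibly repeated, with
$$\|\mathbf v_k(\mathbf a-\mathbf b_k)\|\le\xi\sqrt N\qquad(k\in[\![d]\!]).\tag{8}$$
Every pinning set contains one with at most $d$ elements. Moreover,
$$\nu\Big(\bigcup_{\mathbf b\in\mathbb Q}\mathbb S(\mathbf a,\mathbf b)\Big)\ge\eta_0\quad\Longrightarrow\quad\mathbb Q\text{ pins }\mathbf a.\tag{9}$$
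To see this, apply (7) successively to $V=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_{k-1})$. Some matrix in the union has a row $\mathbf v_k$ that extends the frame. That matrix lies in some $\mathbb S(\mathbf a,\mathbf b_k)$, which gives (8).

**Step 2: A random symbol is rarely pinned.** Fix $\mathbf b_1,\dots,\mathbf b_d$ in the cube $[-1,1]^{T\times N}$, and let $\mathbf a$ be uniform in it. The set of frames contains a Euclidean $\xi$-net of size at most $(C/\xi)^{Td}$. If (8) holds for some frame, it holds for a frame in the net with right side $3\xi\sqrt{TN}$.

Fix a frame, and suppose first that $\mathbf a$ has i.i.d. standard Gaussian entries. Given $\mathbf v_1\mathbf a,\dots,\mathbf v_{k-1}\mathbf a$, the vector $\mathbf v_k\mathbf a$ is Gaussian with covariance at least $\theta^2\mathbf I_N$. It lies in a prescribed ball of radius $3\xi\sqrt{TN}$ with conditional probability at most $(C\xi)^N$.

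The uniform density on the cube is at most $C^N$ times the Gaussian density. So for uniform $\mathbf a$, the probability that (8) holds for some frame is at most $C^N\xi^{dN-Td}$.

A set of at most $2^N$ symbols offers at most $2^{dN}$ tuples $(\mathbf b_k)$. Since $\xi\to0$, for large $n$ any fixed such set pins $\mathbf a$ with probability at most
$$p=\xi^{(d-\epsilon/4)N}.\tag{10}$$

**Step 3: An alphabet without small cores.** Call a nonempty finite set $\mathbb U$ a *core* if each of its elements is pinned by each of $t$ pairwise disjoint subsets of $\mathbb U$. We construct $\mathbb A$ of the required size such that:

- **(P1)** no symbol is pinned by a single other symbol;
- **(P2)** there is no core with at most $2^N$ elements.

First, every core of size $s$ contains a *seed* of size at most $2\beta s$ that pins all its other elements. Indeed, sample its elements independently with probability $\beta$. Each element has $t$ disjoint pinning sets of size at most $d$. The probability that none of them is fully sampled is at most $(1-\beta^d)^t\le\beta$. Adding all such elements to the sample gives a seed of expected size at most $2\beta s$.

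Now draw $M_0=\lceil\xi^{-(d-\epsilon)N}\rceil$ independent uniform symbols. They are distinct almost surely. There are at most $(2M_0)^s$ ways to choose $s$ indices and a subset of them as the seed. Given the seed symbols, the other symbols are independent, and (10) applies to each. Since $(d-\epsilon/4)(1-2\beta)\ge d-\epsilon/2$, property (P2) fails with probability at most
$$\sum_{s\ge1}\big(2M_0\,p^{1-2\beta}\big)^s\le\sum_{s\ge1}\big(4\xi^{\epsilon N/2}\big)^s=o(1).$$
The expected number of symbols pinned by a single other symbol is at most $M_0^2p=o(M_0)$. Hence some draw satisfies (P2) and has at most $M_0/2$ such symbols. Deleting them gives $\mathbb A$.

By (P1) and (9), $\nu(\mathbb S(\mathbf a,\mathbf b))<\eta_0$ for distinct $\mathbf a,\mathbf b\in\mathbb A$. It follows that, for $\mathbb Q\subseteq\mathbb A\setminus\{\mathbf a\}$,
$$\nu\Big(\bigcup_{\mathbf b\in\mathbb Q}\mathbb S(\mathbf a,\mathbf b)\Big)\ge\eta\ \Longrightarrow\ \mathbb Q\text{ contains }t\text{ disjoint sets of size at most }d\text{ that each pin }\mathbf a.\tag{11}$$
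Indeed, after at most $(t-1)d$ symbols are removed from $\mathbb Q$, the union still has measure at least $\eta_0$. So (9) can be applied $t$ times.

**Step 4: Peeling.** Given $\mathbb L$, form a graph on $\mathbb A$ by joining two distinct symbols whenever at least one lies in $\mathbb L$. Repeat the following operation. Find a remaining vertex $\mathbf a$ for which
$$\mathbb B_{\mathbf a}=\bigcup\{\mathbb S(\mathbf a,\mathbf b):\mathbf b\text{ is a remaining neighbor of }\mathbf a\}$$
has $\nu$-measure less than $\eta$. Record this set and delete $\mathbf a$.

Suppose that the process stops with vertices left. Each then has a remaining neighbor, so the remaining part $\mathbb L'$ of $\mathbb L$ is nonempty. For each $\mathbf a\in\mathbb L'$, use (11) to choose $t$ disjoint pinning sets among its remaining neighbors. Let $\mathbb U$ consist of $\mathbb L'$ and all these sets. Then $|\mathbb U|\le K(1+td)\le2^N$ for large $n$.

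Every element of $\mathbb L'$ has $t$ disjoint pinning sets in $\mathbb U$ by construction. Every other element of $\mathbb U$ is a remaining vertex whose remaining neighbors all lie in $\mathbb L'$. By (11), it too has $t$ disjoint pinning sets in $\mathbb U$. Thus $\mathbb U$ is a core, contradicting (P2).

Therefore all vertices are deleted. For each edge $\{\mathbf a,\mathbf b\}$, the set $\mathbb S(\mathbf a,\mathbf b)$ is contained in the set recorded for the endpoint deleted first. This proves (2). ∎

## Appendix D: Proof of Lemma 5; Determinant Seen by the Probes

Let $(f_l)$ and $(f'_l)$ be the polynomials of $j$ and $i$, and let $l$ be the first index with $f_l\ne f'_l$. Let $h_m$ be the multiplicity of $\omega_m$ as a root of $f_l-f'_l$. Then $\sum_mh_m<G$, and $h_m$ is the first level at which the two expansions around $\omega_m$ differ.

Let $\mathbf x$ and $\mathbf x'$ be the tails of $j$ and $i$ with index $(l,m,h_m)$. Their leading symbols are distinct, so
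$$\|\mathbf x-\mathbf x'\|\ge8\delta\sqrt\ell-4\delta\sqrt\ell=4\delta\sqrt\ell .$$
Their squared norms differ by less than one, and $\delta^2\ell\to\infty$. Hence, for large $n$,
$$\langle\mathbf x-\mathbf x',\mathbf x\rangle=\tfrac12\big(\|\mathbf x-\mathbf x'\|^2+\|\mathbf x\|^2-\|\mathbf x'\|^2\big)\ge\delta^2\ell .$$
Take $\mathbf w_m$ to be the probe $\mathbf x/(2\sqrt\ell)$ in slot $l+m-1$. In that slot, row $m$ of $\mathbf c_j-\mathbf c_i$ equals $(A/2)\delta^{h_m}(\mathbf x-\mathbf x')$. So the $(m,m)$ entry of $\mathbf B_{ij}$ is at least $(A/4)\delta^{h_m+2}\sqrt\ell$.

In the same slot, an antenna $m'>m$ is silent or carries polynomial $l+m-m'<l$, on which the two messages agree. Thus $\mathbf B_{ij}$ is upper triangular, and
$$|\det\mathbf B_{ij}|\ge c\,n^{T/2}\delta^{G+2T}\ge c\,n^{T/2}\rho^\epsilon/\Lambda .$$
The norm bound follows from $\|\mathbf c_j-\mathbf c_i\|_F\le2A\sqrt{Tn}$. ∎
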